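\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\bm{v}}
\newcommand{\PA}{\mathcal{P}(\bm{A})}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\title{Short Proofs of the Tight Lower Bounds\\ for Zero-Shot Learning with Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the worst-case bounds of Mazzetto, Menghini, Yuan, Upfal and Bach for zero-shot learning with attributes. In their model, a classifier knows how often each attribute occurs in each class, but not how the attributes depend on one another. They showed that the best possible guarantee equals the largest Bayes error compatible with this information, and that for two balanced classes it equals $(1-\delta)/2$, where $\delta$ is the largest gap between the two frequencies of an attribute. Their proof of the formula is an induction with an auxiliary proposition and three cases. We replace it with one explicit construction, which rotates a single uniform random variable. For any number of classes, we prove tightness by minimizing a sum of squares, without invoking a minimax or duality theorem.
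\end{abstract}

\section{Introduction}

A class with no labeled examples can sometimes be recognized from a description. In zero-shot learning (ZSL) with attributes, the description is a row of a \emph{class-attribute matrix}, which lists the fraction of items of the class that have each attribute. These fractions do not say which attributes occur together, so even perfect attribute detectors may fail to tell the classes apart.

\citet{mazzetto2022} measure this obstacle by the largest Bayes error $Q$ of a distribution that agrees with the matrix. Their main result is that $Q$ is a tight lower bound on the error that can be guaranteed. It has two parts. For two classes, their Theorem~4.2 gives $Q$ in closed form and shows that reading one attribute attains it. For any number of classes, their Theorem~4.3 shows that some randomized classifier attains it. The first part takes up most of their appendix of proofs, because the worst distribution is assembled one attribute at a time. The second part is deduced from the minimax theorem.

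In this paper, we ask: \emph{Can the worst distribution for two classes be written down at once, and can tightness be proved from first principles?} Both answers are positive. The main observation is that an attribute separates two classes only on an arc of a circle, and that rotating the circle does not change the frequencies of that attribute. We can therefore rotate all the arcs until they start at the same point. The longest arc then contains the others, and outside it the two classes look the same.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the closed form for binary classification with no induction, no auxiliary lemma, and one formula for the worst distribution (Section~\ref{sec:binary}). This is our main simplification.
\item We prove tightness for any number of classes from compactness and one derivative, using a classical potential from game theory (Section~\ref{sec:tight}).
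\item As a by-product, we express $Q$ by a linear program whose size is linear in the number of attributes when the number of classes is fixed (Appendix~\ref{app:ext}).
\end{enumerate}

\section{Background and Related Work}

Attribute-based ZSL was popularized by \citet{lampert2009}, and \citet{romera2015} gave early theoretical results on it. The model that we use, and all three theorems of Section~\ref{sec:bounds}, are due to \citet{mazzetto2022}. For the binary case, they first complement and reorder the attributes. They then characterize the worst distributions by a system of inequalities (their Proposition~A.1), and preserve these inequalities as each attribute is added. The inductive step needs three different constructions, depending on how the new column of the matrix compares with the first.

The closest independent work is in economic theory. \citet[Theorem~1]{oliveira2021} show that, with two states and two actions, a decision maker who does not know how several sources are correlated can do no better in the worst case than to follow the best single source. Their theorem allows general signals and payoffs, and it implies the binary formula. Their approach goes through Blackwell's order on experiments and the supremum of the sources in that order. Our argument treats the binary attributes of ZSL and needs none of this theory.

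Bounding an error from below by making two samples coincide is the standard coupling method \citep{lindvall1992}, and thresholding a uniform variable is the standard way to couple two bits. In a similar spirit, \citet{frigyik2011} bound the worst Bayes error under moment constraints by giving all classes a common atom. The step that we add is the rotation that aligns the disagreements of all attributes. We are not aware of an earlier proof of the binary formula along these lines.

Tightness is a minimax statement, and \citet{mazzetto2022} obtain it by citing \citet{neumann1928}. Minimax classifiers under marginal or moment constraints are also studied by \citet{razaviyayn2015} and \citet{mazuelas2020}. The minimax theorem has many elementary proofs; recent ones include \citet{voorneveld2024} and \citet{calder2025}. Our argument uses the sum of squared positive parts of \citet{brown1950}, which also underlies regret matching \citep{hart2000}. Minimizing it is a form of the nearest-point argument of \citet{vnm1944}. We claim no novelty for this technique. We use it because it gives a complete proof in about the space that the original spends on reducing to the minimax theorem.

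\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$, and $\ind[E]$ is the indicator of $E$. The proofs of the theorems in Section~\ref{sec:bounds} are given in full in Appendix~\ref{app:proofs}.

There are $k\ge2$ classes and $n\ge1$ binary attributes. Given a class-attribute matrix $\bm A\in[0,1]^{k\times n}$, let $\PA$ be the set of probability mass functions $p$ on $\{0,1\}^n\times[k]$ such that
\begin{equation}\label{eq:P}
\sum_{\bv}p(\bv,j)=\frac1k,\qquad \sum_{\bv}v_i\,p(\bv,j)=\frac{A_{j,i}}{k}\qquad\text{for all } j\in[k],\ i\in[n].
\end{equation}
Thus the classes are \emph{balanced}, and an item of class $j$ has attribute $i$ with probability $A_{j,i}$. The set $\PA$ is compact and convex. It is nonempty, since the attributes can be taken independent within each class.

Let $\G$ be the finite set of maps $g:\{0,1\}^n\to[k]$. Let $\G_R\supseteq\G$ be the set of \emph{randomized classifiers} $g_{\bm W}$, where $\bm W$ is a row-stochastic matrix and $g_{\bm W}$ answers $j$ on input $\bv$ with probability $W_{\bv,j}$. The error under $p$ is
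\[
\eps(g_{\bm W},p)=1-\sum_{\bv}\sum_j W_{\bv,j}\,p(\bv,j),
\]
which is affine in $\bm W$ and in $p$ separately. In particular, drawing $g\in\G$ with probability $\mu_g$ defines a randomized classifier whose error is $\sum_g\mu_g\,\eps(g,p)$.

The inner sum above is at most $\max_j p(\bv,j)$, with equality if the classifier always answers a maximizing class. Hence the \emph{Bayes error} of $p$ is
\begin{equation}\label{eq:bayes}
\min_{g\in\G_R}\eps(g,p)=\min_{g\in\G}\eps(g,p)=1-\sum_{\bv}\max_j p(\bv,j).
\end{equation}

\section{Lower Bounds by Direct Construction}\label{sec:bounds}

The lower bound of \citet{mazzetto2022} is
\begin{equation}\label{eq:Q}
Q=\max_{p\in\PA}\ \min_{g\in\G}\ \eps(g,p).
\end{equation}
Any member of $\PA$ might be the true distribution, so knowledge of $\bm A$ alone cannot guarantee an error below $Q$. We state their theorems with the original hypotheses, conclusions and numbering.

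\paragraph{Example.}
Take two classes with rows $(0.7,\,0.2,\,0.9)$ and $(0.3,\,0.5,\,0.8)$. Draw $u$ uniformly from $[0,1)$, and build one item of each class by switching on the attributes whose frequency exceeds $u$. The two items disagree on the three attributes when $u$ lies in
\[
[0.3,0.7),\qquad[0.2,0.5),\qquad[0.8,0.9),
\]
respectively, so they are identical with probability $0.4$. Now shift $u$ modulo $1$ before each comparison, by $0.3$, $0.2$ and $0.8$ for the three attributes. The frequencies are unchanged, but the intervals become
\[
[0,0.4),\qquad[0,0.3),\qquad[0,0.1).
\]
The items are now identical with probability $0.6$, and then one of the two must be misclassified. Every classifier has error at least $0.3$, which is the error of reading only the first attribute.

\subsection{The Lower Bound as a Linear Program}

The first statement only rewrites the definition, and we include it for completeness.

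\begin{theorem}\label{thm:lp}
The number $1-Q$ is the minimum of $\sum_{\bv}\lambda_{\bv}$ over all $p$ and $\lambda$ that satisfy \eqref{eq:P} and $\lambda_{\bv}\ge p(\bv,j)\ge0$ for all $\bv$ and $j$.
\end{theorem}

This program has $O(k2^n)$ variables. Appendix~\ref{app:ext} gives one with $O(n2^k)$ variables.

\subsection{Binary Classification by Rotation}\label{sec:binary}

In this subsection $k=2$, and the rows of $\bm A$ are $(\alpha_1,\dots,\alpha_n)$ and $(\beta_1,\dots,\beta_n)$. Let $\delta=\max_i|\alpha_i-\beta_i|$, and let $i^*$ attain this maximum.

\begin{theorem}\label{thm:binary}
For two balanced classes, $Q=(1-\delta)/2$. Furthermore, the classifier
\[
g_a(\bv)=\begin{cases}1+v_{i^*}&\text{if }\alpha_{i^*}<\beta_{i^*},\\ 2-v_{i^*}&\text{if }\alpha_{i^*}\ge\beta_{i^*}\end{cases}
\]
satisfies $\eps(g_a,p)=Q$ for every $p\in\PA$.
\end{theorem}

The proof repeats the example, with the shift $\min(\alpha_i,\beta_i)$ for attribute $i$. Each shift depends only on its own column of $\bm A$. The construction never compares two attributes, which is why the induction and its three cases disappear. Equal rows, and entries equal to $0$ or $1$, need no separate treatment.

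\subsection{Tightness for Any Number of Classes}\label{sec:tight}

We return to general $k$, and allow the classifier to randomize.

\begin{theorem}\label{thm:tight}
Some $g_a\in\G_R$ satisfies $\eps(g_a,p)\le Q$ for every $p\in\PA$. Moreover, randomization does not reduce the lower bound: $\max_{p\in\PA}\min_{g\in\G_R}\eps(g,p)=Q$.
\end{theorem}

To prove it, we let $c$ be the best guarantee of a randomized classifier, and take the distribution that comes closest, in least squares, to forcing error at least $c$ on every deterministic classifier. If some classifiers stayed below $c$, mixing them in proportion to their margins would give a guarantee better than $c$.

The proof uses only that $\PA$ is nonempty, compact and convex. It therefore also covers the variants that \citet{mazzetto2022} discuss: other class weights, unknown class weights, and matrices with missing entries.

\section{Conclusions, Limitations, and Future Work}

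The tight lower bounds for ZSL with attributes follow from two short arguments, neither of which depends on the other. For two classes, the worst distribution is explicit, and it shows why extra attributes do not help: each can be made to disagree only where the best one already does. For more classes, our tightness proof establishes existence and is not an efficient algorithm; a linear program for the classifier is given by \citet[Appendix~B]{mazzetto2022}. We do not know whether $Q$ can be computed in time polynomial in both $n$ and $k$. As in the original model, errors of the attribute detectors are not taken into account.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lp}}]
For fixed $p$, the best choice is $\lambda_{\bv}=\max_jp(\bv,j)$. The claim follows from \eqref{eq:bayes} and \eqref{eq:Q}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:binary}}]
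Under any $p\in\PA$, the classifier $g_a$ errs with probability $\min(\alpha_{i^*},\beta_{i^*})$ on one class and $1-\max(\alpha_{i^*},\beta_{i^*})$ on the other. Hence $\eps(g_a,p)=(1-\delta)/2$, and $Q\le(1-\delta)/2$.

For the reverse inequality, draw $u$ uniformly from $[0,1)$ and define $\bm a,\bm b\in\{0,1\}^n$ by
\[
u_i=\bigl(u+\min(\alpha_i,\beta_i)\bigr)\bmod 1,\qquad a_i=\ind[u_i<\alpha_i],\qquad b_i=\ind[u_i<\beta_i].
\]
Each $u_i$ is uniform on $[0,1)$, so $p(\bv,1)=\frac12\Pr[\bm a=\bv]$ and $p(\bv,2)=\frac12\Pr[\bm b=\bv]$ define a member of $\PA$. We have $a_i\ne b_i$ exactly when $\min(\alpha_i,\beta_i)\le u_i<\max(\alpha_i,\beta_i)$, that is, when $u<|\alpha_i-\beta_i|$. Thus $\bm a=\bm b$ whenever $u\ge\delta$, and every $g\in\G$ satisfies
\[
2\,\eps(g,p)=\Pr[g(\bm a)=2]+\Pr[g(\bm b)=1]\ \ge\ \Pr[\bm a=\bm b]\ \ge\ 1-\delta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tight}}]
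The second claim follows from \eqref{eq:bayes}. For the first, note that $\max_{p\in\PA}\eps(g_{\bm W},p)$ is continuous in $\bm W$, being $1$-Lipschitz in the maximum norm. By compactness, it attains its minimum $c$ at some $g_a\in\G_R$. We must show that $c\le Q$.

Choose $\bar p\in\PA$ to minimize the continuously differentiable function
\[
\Phi(p)=\sum_{g\in\G}\bigl(c-\eps(g,p)\bigr)_+^2,
\]
and set $w_g=(c-\eps(g,\bar p))_+$. For any $p\in\PA$, the segment from $\bar p$ to $p$ lies in $\PA$, so the derivative of $\Phi$ at $\bar p$ in the direction $p-\bar p$ is nonnegative. This derivative is $2\sum_gw_g\bigl(\eps(g,\bar p)-\eps(g,p)\bigr)$. Therefore
\[
\sum_gw_g\,\eps(g,p)\ \le\ \sum_gw_g\,\eps(g,\bar p)\ =\ c\sum_gw_g-\sum_gw_g^2\qquad\text{for all }p\in\PA.
\]
If some $w_g$ were positive, drawing $g$ with probability proportional to $w_g$ would give worst-case error at most $c-\sum_gw_g^2/\sum_gw_g<c$, contrary to the definition of $c$. So every $w_g$ is zero. This means that $\eps(g,\bar p)\ge c$ for all $g\in\G$, and hence $Q\ge c$.
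\end{proof}

\section{Extension to Many Attributes and Unbalanced Classes}\label{app:ext}

This section is not used in the proofs above. The rotation splits the probability mass into a part shared by both classes and a part private to each. With $k$ classes, we can allow one part for each nonempty set $S\subseteq[k]$, and record only its mass $t_S$ and the mass $x_{S,i}$ on which attribute $i$ is present. We also allow arbitrary class weights $\pi_j$ in place of $1/k$ in \eqref{eq:P}.

\begin{theorem}
The number $1-Q$ is the minimum of $\sum_St_S$ subject to
\[
\sum_{S\ni j}t_S=\pi_j,\qquad\sum_{S\ni j}x_{S,i}=\pi_jA_{j,i},\qquad0\le x_{S,i}\le t_S
\]
for all $j\in[k]$, $i\in[n]$ and nonempty $S\subseteq[k]$.
\end{theorem}

\begin{proof}
Given a feasible point, let $\mu_S(\bv)$ be the length of the set of $u\in[0,t_S)$ such that $\ind[u<x_{S,i}]=v_i$ for all $i$. Then
\begin{equation}\label{eq:moments}
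\sum_{\bv}\mu_S(\bv)=t_S,\qquad\sum_{\bv}v_i\,\mu_S(\bv)=x_{S,i},
\end{equation}
so $p(\bv,j)=\sum_{S\ni j}\mu_S(\bv)$ belongs to $\PA$. Since $\max_jp(\bv,j)\le\sum_S\mu_S(\bv)$, equation \eqref{eq:bayes} gives $1-Q\le\sum_St_S$.

Conversely, let $p$ attain $Q$. For nonempty $S$, let $\mu_S(\bv)$ be the length of the set of $u\ge0$ such that $\{j:p(\bv,j)>u\}=S$. Then $\sum_{S\ni j}\mu_S(\bv)=p(\bv,j)$ and $\sum_S\mu_S(\bv)=\max_jp(\bv,j)$. Hence \eqref{eq:moments} defines a feasible point with $\sum_St_S=1-Q$.
\end{proof}

The program has $(2^k-1)(n+1)$ variables. For the $10$ unseen classes and $85$ attributes of the AwA2 dataset, where \citet{mazzetto2022} compute $Q$ for at most $15$ attributes, this is $87{,}978$ variables. We have not run this computation.

\end{document}
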